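# One Forecast for Every Service Level: The Price of Separating Beliefs from Orders under Demand Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms often condense demand data and partial distributional information into a forecast first, and choose order quantities afterwards. We determine how much this separation can cost a newsvendor. Observations are i.i.d. and uncensored, and performance is measured by worst-case expected regret. The ambiguity set is arbitrary, provided its quantiles are uniformly bounded at each level; an upper bound on the mean suffices. The benchmark at each service level is the best policy designed for that level with $n$ observations. We construct one forecast that, from $n+2k$ observations, is within a factor $200(3+n/k)^2$ of the benchmark at all service levels simultaneously. With exactly $n$ observations and $M$ service levels, the worst-case factor is of order $\log M$. If the ambiguity set is convex and its members have densities with respect to a common measure, no extra observations are needed, and a two-point formula gives the optimal regret up to universal constants. Finally, forecasts that are required to obey the known moment and tail bounds, as in the maximum-entropy method of Saghafian and Tomlin (2016), can lose much more. For finitely supported demand, their worst-case factor is of order $M$.

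*Keywords:* data-driven newsvendor; distribution ambiguity; moment and tail information; estimate-then-optimize; minimax regret; quantile crossing.

## 1. Introduction

Stocking decisions for a new product draw on two sources of information. One is a short history of demand. The other is market research, which may supply a list of plausible distributions, a range for the mean, or a limit on the upper tail. A forecaster typically merges the two and passes a demand distribution to the planners. The forecaster need not know the planners' costs, and the same forecast may be used at many service levels.

Saghafian and Tomlin (2016) gave this arrangement a precise form. Their Second Order Belief Maximum Entropy (SOBME) method updates a belief over demand distributions after each observation, and the newsvendor orders a quantile of the implied forecast. The method rests on two principles.

- *Separation.* The belief is formed without reference to the ordering costs.
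- *Conformity.* The forecast must satisfy the moment and tail bounds.

Their bound on the average cost of ambiguity, of order $\sqrt{\log T/T}$ over $T$ periods, does not depend on the moment and tail bounds. The value of that information is explored numerically. This leaves open how low the cost of ambiguity can be made with given information, and whether a method built on the two principles can get there.

We answer these questions for worst-case expected regret, under the assumptions stated in the abstract. Let $R_n(\tau)$ be the smallest regret that can be guaranteed from $n$ observations by a policy designed for service level $\tau$. The table shows the factor by which the best single forecast can exceed this benchmark, at the least favorable ambiguity set.

| Forecast | Ambiguity set | Observations | Service levels | Factor |
|---|---|---|---|---|
| Unrestricted | Any | $n+2k$ | All | $O((1+n/k)^2)$ |
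| Unrestricted | Any | $n\ge1$ | Any $M\ge2$ | $\Theta(\log M)$ |
| Unrestricted | Convex, with densities | $n$ | All | $O(1)$ |
| Conforming | Finite support | $n$ | Any $M$ | $\Theta(M)$ |

The main theoretical result is the first row (Theorem 1). Any fixed percentage of extra data reduces the price of separation to a constant. The ambiguity set may be parametric, nonparametric or nonconvex, and $R_n(\tau)$ may vary by many orders of magnitude across service levels. The constant is unaffected. The second row (Theorem 2) shows that the extra data cannot be dropped in general. For convex information they can be dropped, and Theorem 3 also identifies $R_n(\tau)$ up to universal constants. The last row (Theorem 4) applies to every conforming method, including SOBME with any prior.

For managers, the results distinguish the two principles. Keeping forecasting apart from ordering is compatible with regret of optimal order. So is requiring the forecast to respect tail bounds. Requiring it to respect moment bounds as well can be costly, even though those bounds are true.

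We review related work in §2 and set up the model in §3. The forecast is constructed in §4. Convex information is treated in §5 and conformity in §6. We conclude in §7. Appendix A states the published results we use, and Appendix B contains the proofs.

## 2. Literature Review

One stream of newsvendor research uses distributional information without data. Scarf (1958) optimizes worst-case profit given a mean and a variance, and Perakis and Roels (2008) minimize worst-case regret under several kinds of partial information. A second stream uses data with little other information. Levi et al. (2007) bound the number of samples needed, Besbes and Mouchtaki (2023) find the exact minimax relative regret, and Chen and Ma (2024) obtain regret rates for classes of clustered distributions. Saghafian and Tomlin (2016) combine the two sources. Lam and Wang (2026) characterize, for regular problems and large samples, when side information yields a first-order improvement over empirical optimization.

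Liyanage and Shanthikumar (2005) show that integrating estimation and optimization can improve finite-sample performance. Elmachtoub et al. (2023) show that separating them is asymptotically superior in smooth, correctly specified parametric models. In statistics, Bickel and Ritov (2003) ask when one estimator can be plugged into many functionals, and they find both possibilities and obstructions. Our separation theorem holds at every sample size, needs no smoothness, and compares the forecast with each service level's own minimax regret.

Orders chosen separately for different service levels need not increase with the service level. This is the quantile crossing problem. Sorting the orders improves criteria that are aggregated over levels (Chernozhukov et al. 2010, Fakoor et al. 2023). Wu and Liu (2009) fit levels one at a time under noncrossing constraints, and Ding et al. (2025) obtain calibration at every level without crossing. These results do not bound the regret at each level by that level's minimax value. Our construction borrows the form of the max–min formula for isotonic regression (Barlow et al. 1972).

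Our formula for convex information follows Donoho and Liu (1991), who showed that two-point bounds are tight for estimating linear functionals over convex models; see also Polyanskiy and Wu (2019). Juditsky and Nemirovski (2020) estimate quantiles and related functionals to within logarithmic factors. Chen et al. (2024) treat general decision problems over convex models, with a gap that involves a covering number of the decisions. Newsvendor regret is not the error in a single linear functional, and our formula has no logarithmic or covering factor. Its proof uses the tests of Le Cam (1973) and Birgé (1984), combined by the rule of Goldenshluger et al. (2015).

## 3. The Model

Let $h>0$ and $p>0$ be the unit holding and shortage costs, scaled so that $p+h=1$. The service level is then $\tau=p$. Demands are i.i.d. from an unknown distribution $P$ on $[0,\infty)$, with c.d.f. $F_P$. The optimal order is $q^*_\tau(P)=\inf\{x\ge0:F_P(x)\ge\tau\}$. The regret of an order $q$ is $r_\tau(q)=U_\tau(q)+O_\tau(q)$, where
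$$
U_\tau(q)=\int_q^\infty[\tau-F_P(x)]^+dx,\qquad O_\tau(q)=\int_0^q[F_P(x)-\tau]^+dx. \tag{1}
$$
These are the regrets from ordering too little and too much, and at most one of them is positive. When demand has a finite mean, $r_\tau(q)$ is the expected cost of $q$ minus the optimal expected cost. We add a superscript $P$ when needed.

The decision maker (DM) has two sources of information.

- *Observations.* The DM sees past demands, uncensored.
- *Research.* The DM knows a nonempty ambiguity set $\mathscr D$ that contains $P$. We absorb all moment and tail bounds into $\mathscr D$. A tail bound has the form $\Pr(D>x)\le b(x)$.

The following assumption is in force throughout.

**Assumption 1 (Bounded Quantiles).** For each $\tau\in(0,1)$, $u(\tau):=\sup_{P\in\mathscr D}q^*_\tau(P)$ is finite.

It holds whenever the research gives an upper bound on the mean, or a tail bound that tends to zero.

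A *policy* maps the observations, and possibly an independent randomization, to an order. The benchmark is the minimax cost of ambiguity
$$
R_n(\tau)=\inf_{q}\ \sup_{P\in\mathscr D}\mathbb E_P\,r^P_\tau(q),
$$
where the infimum is over policies that use $n$ observations. These policies may depend on $\tau$.

A *forecast* maps the observations, and possibly an independent randomization, to a c.d.f. $\hat F$ on $[0,\infty)$. It may depend on $\mathscr D$ but not on $\tau$. A planner with service level $\tau$ orders $\hat q_\tau=\inf\{x\ge0:\hat F(x)\ge\tau\}$. The resulting cost of ambiguity is
$$
W(\hat F,\tau)=\sup_{P\in\mathscr D}\mathbb E_P\,r^P_\tau(\hat q_\tau).
$$
The predictive distribution of SOBME is a forecast in this sense. Below, $c$ and $C$ denote positive universal constants whose values may change between occurrences.

## 4. A Forecast That Serves Every Service Level

### 4.1. Outline of the Approach

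A forecast is essentially an order quantity that is nondecreasing in $\tau$. We therefore start from a nearly optimal policy for each $\tau$ and remove the crossings.

Two difficulties arise. First, the policies differ in reliability. Research may nearly determine one quantile and say little about its neighbors, and sorting could then replace a very accurate order by a poor one. Second, there are infinitely many levels, so some of the policies may fail on almost every sample.

We handle both by assigning to each interval of service levels a single *hub*, chosen among its most reliable levels. Hubs are selected so that a large regret at $\tau$ can be traced to a failure in a sparse list of hubs. The more distant a hub is from $\tau$, the more serious its failure has to be. This preserves bounds on the tail of the regret. To obtain a bound on its expectation, we first use the extra observations to make the tail slightly lighter.

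### 4.2. Formal Development

Let $n\ge0$ and $k\ge1$ be integers, and let $B=3+\lfloor n/k\rfloor$. Split $n+2k$ observations into $B$ blocks of size at most $k$. Take a policy $q_\tau$ that uses $n$ observations. For $i\ne j$, let $q_\tau^{ij}$ be its order on the first $n$ observations outside blocks $i$ and $j$, with fresh randomization for each ordered pair. Set
$$
\bar q_\tau=\max_i\ \min_{j\ne i}\ q_\tau^{ij}. \tag{2}
$$

**Lemma 1 (Lighter Tails).** *If $\mathbb E_P\,r_\tau(q_\tau)\le a$, then for every $y>0$, both $\Pr(U_\tau(\bar q_\tau)\ge y)$ and $\Pr(O_\tau(\bar q_\tau)\ge y)$ are at most $(Ba/y)^{B/(B-1)}$.*

This is a variant of the familiar median-of-independent-runs device, in which the runs share most of their data.

Next, let $a:(0,1)\to[0,\infty)$ be a continuous function that measures the reliability of each level. Let $\Lambda=\{0\}\cup\{2^j:j\in\mathbb Z\}$, and write $S_\lambda=\{\tau:a(\tau)\le\lambda\}$.

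**Definition 1 (Hub).** For $0<\alpha<\beta<1$, let $\lambda(\alpha,\beta)$ be the smallest $\lambda\in\Lambda$ for which $S_\lambda$ meets $[\alpha,\beta]$. Let $d(\alpha,\beta)$ be the dyadic rational in $[\alpha,\beta]$ with the smallest denominator. The hub $\nu(\alpha,\beta)$ is the point of $S_{\lambda(\alpha,\beta)}\cap[\alpha,\beta]$ nearest to $d(\alpha,\beta)$, taking the smaller one in case of a tie.

With $\alpha$ and $\beta$ ranging over the rationals in $(0,1)$, define
$$
\tilde q(\tau)=\sup_{\alpha<\tau}\ \inf_{\beta>\tau}\ \bar q_{\nu(\alpha,\beta)}. \tag{3}
$$
This function is nondecreasing in $\tau$, and it involves only countably many policies.

**Lemma 2 (Removing Crossings).** *Fix $P$ and $m\ge1$. Suppose the random orders $\bar q_\tau$ satisfy*
$$
\Pr(U_\tau(\bar q_\tau)\ge y)\le (a(\tau)/y)^m,\qquad \Pr(O_\tau(\bar q_\tau)\ge y)\le (a(\tau)/y)^m
$$
*for all $\tau$ and all $y>0$. Then, whatever their joint distribution, $\Pr(U_\tau(\tilde q(\tau))>\rho)$ and $\Pr(O_\tau(\tilde q(\tau))>\rho)$ are at most $(50\,a(\tau)/\rho)^m$ for all $\tau$ and all $\rho>0$.*

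Our forecast is the distribution whose quantile function is $\min\{\tilde q(\tau),u(\tau)\}$.

**Theorem 1 (Separation).** *For every ambiguity set satisfying Assumption 1, and all integers $n\ge0$ and $k\ge1$, there is a forecast based on $n+2k$ observations such that*
$$
W(\hat F,\tau)\le 200\,(3+n/k)^2\,R_n(\tau)\qquad\text{for all }\tau\in(0,1).
$$
*The forecast satisfies every tail bound that holds throughout $\mathscr D$. When $n=0$, it needs no observations.*

The theorem converts any family of cost-specific methods that is near-minimax into one cost-independent forecast. The benchmark allows every conceivable way of integrating estimation and optimization.

### 4.3. The Role of the Extra Observations

**Theorem 2 (Separation with Little or No Extra Data).**

*(i) For every ambiguity set satisfying Assumption 1, every $n$, and any $M$ service levels, some forecast based on $n$ observations has $W(\hat F,\tau)\le9(1+\log_2M)R_n(\tau)$ at each of these levels.*

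*(ii) Let $1\le n\le N\le2n$, and let $M\ge2$ be a power of two. There are a finite ambiguity set and $M$ service levels such that every forecast based on $N$ observations has, at one of these levels, $W(\hat F,\tau)>0$ and*
$$
W(\hat F,\tau)\ge c\,\min\Big\{\log_2M,\ \frac{n}{N-n}\Big\}R_n(\tau).
$$
*Here $n/0=\infty$.*

Thus no universal constant is possible with exactly $n$ observations. With a fraction $\epsilon\le1$ of extra data, and $\epsilon n\ge2$, the best constant lies between the orders $1/\epsilon$ and $1/\epsilon^2$.

## 5. The Cost of Ambiguity under Convex Information

Moment and tail bounds define convex sets of distributions. For such sets the benchmark itself can be determined. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, and define
$$
\Delta_\tau(P,Q)=\int_0^\infty\big[\min\{\tau-F_P(x),\,F_Q(x)-\tau\}\big]^+dx,
\qquad
w_n(\tau)=\sup_{P,Q\in\mathscr D}\frac{\Delta_\tau(P,Q)}{1+nH^2(P,Q)}.
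$$
The numerator measures the conflict between $P$ and $Q$, since (1) gives $r^P_\tau(q)+r^Q_\tau(q)\ge\Delta_\tau(P,Q)$ for every order $q$. The denominator measures how easily $n$ observations tell them apart.

**Theorem 3 (Value of Data and Convex Information).** *Suppose $\mathscr D$ is convex, satisfies Assumption 1, and consists of distributions with densities with respect to a common $\sigma$-finite measure. Then for every $n\ge0$ there is a forecast based on $n$ observations such that*
$$
c\,w_n(\tau)\le R_n(\tau)\le W(\hat F,\tau)\le C\,w_n(\tau)\qquad\text{for all }\tau\in(0,1).
$$

The density condition covers both integer demand and demand with an ordinary density. The constants do not depend on the number of bounds, the range of demand, or the service level.

The theorem also accommodates evolving research. Suppose the DM knows a set $\mathscr D_t\ni P$ in period $t$, where each set meets the conditions above and does not depend on the realized demands. Applying the theorem in each period gives an average cost of ambiguity of at most $(C/T)\sum_{t=1}^Tw_{t-1}(\tau;\mathscr D_t)$, for all $\tau$ at once.

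The next result evaluates the formula for one tail bound and one mean bound.

**Corollary 1 (A Tail Bound and a Mean Bound).** *Let $0<\delta\le1/2$. Let $\mathscr D$ consist of all distributions with a density on $[0,1]$ that satisfy $\Pr(D>x)\le1-x$ on $[0,1]$ and $\mathbb E D\ge1/2-\delta$. For $n\ge1$ and $\tau\in[1/2,7/8]$, $R_n(\tau)$ is within universal constant factors of*
$$
\min\big\{\delta,\ \ \delta^{5/6}n^{-1/3},\ \ \delta^{1/2}n^{-1/2}\big\}.
$$

In this example, data do not change the order of the regret until $n$ reaches about $\delta^{-1/2}$. Regret then falls at the unusual rate $n^{-1/3}$. After about $\delta^{-2}$ observations the rate becomes $n^{-1/2}$, but the mean bound still reduces regret by the factor $\sqrt\delta$.

## 6. The Price of Conforming to the Bounds

We call a forecast *conforming* if its output always satisfies the moment and tail bounds supplied by the research. SOBME is conforming by construction. So is the predictive distribution of any Bayesian prior supported on $\mathscr D$.

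**Theorem 4 (Conformity).**

*(i) Let $M\ge8$ and $N\ge0$. There are $M$ service levels and an ambiguity set on $\{0,\dots,M\}$, defined by one tail bound and one lower bound on the mean, with the following property. Every conforming forecast based on $N$ observations has, at one of these levels, $W(\hat F,\tau)>0$ and*
$$
W(\hat F,\tau)\ge\frac M{64}\,R_0(\tau).
$$

*(ii) Suppose all members of $\mathscr D$ are supported on one finite set. For every $n$ and any $M$ service levels, some forecast based on $n$ observations takes values in the convex hull of $\mathscr D$ and has $W(\hat F,\tau)\le M\,R_n(\tau)$ at each of these levels.*

*(iii) Let $\mathscr D=\{P:\mathbb E_PD^2\le1\}$. For every conforming forecast based on a fixed number of observations, $W(\hat F,\tau)/R_0(\tau)\to\infty$ as $\tau\to1$.*

A forecast in the convex hull of $\mathscr D$ is conforming, and $R_0\ge R_n$. Parts (i) and (ii) therefore show that the worst-case price of conformity is of order $M$. In (i) and (iii), the conforming forecast loses even to a benchmark that uses no data. The ambiguity set in (i) depends on $N$, whereas the one in (iii) is fixed.

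The reason is that a moment bound acts as a budget. Each planner should hedge against the possibility that the whole budget is spent near that planner's own quantile. A conforming forecast can spend it only once. Part (iii) is related to the observation of Das et al. (2021) that Scarf's orders are the quantiles of a distribution with infinite variance.

## 7. Conclusion

Under Assumption 1, one forecast can serve all newsvendors with worst-case regret of optimal order, given a fixed percentage of extra data. For convex information with densities it needs no extra data, and a two-point formula gives the regret it attains. Such a forecast can always respect tail bounds, but it may have to violate moment bounds.

These results have limits. They concern worst-case regret, so a conforming method may still perform well at a particular demand distribution. The constants are large and have not been optimized. Theorem 1 takes level-specific policies as inputs, and we make no claim that these can be computed efficiently for an arbitrary ambiguity set. The exact dependence on the amount of extra data also remains open.

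## Appendix A. Published Results Used in the Proofs

**(A1)** (Finner 1992.) Suppose events $E_1,\dots,E_L$ are determined by a finite family of independent random elements, and each element is used by at most $d$ of the events. Then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/d}$.

**(A2)** (Le Cam 1973; Birgé 1984; Le Cam 1986, Chapter 16.) Let $\mathcal A$ and $\mathcal B$ be convex sets of distributions dominated by a common $\sigma$-finite measure. There is a possibly randomized test between them, based on $n$ i.i.d. observations, whose error probability under each member of either set is at most $2\exp\{-n\inf_{P\in\mathcal A,\,Q\in\mathcal B}H^2(P,Q)\}$.

**(A3)** (Standard; see Tsybakov 2009, §2.4.) The function $H^2$ is jointly convex. For every event $A$, both $|P(A)-Q(A)|$ and $|\sqrt{P(A)}-\sqrt{Q(A)}|$ are at most $\sqrt2\,H(P,Q)$. Also, $\int\min(dP^n,dQ^n)\ge\frac12(1-H^2(P,Q))^{2n}$.

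## Appendix B. Proofs

### Proof of Lemma 1

Let $\pi=a/y$. We may assume $B\pi<1$. By Markov's inequality, each of the events $\{U_\tau(q^{ij}_\tau)\ge y\}$ and $\{O_\tau(q^{ij}_\tau)\ge y\}$ has probability at most $\pi$.

The function $O_\tau$ is nondecreasing. So if $O_\tau(\bar q_\tau)\ge y$, there is an $i$ such that $O_\tau(q^{ij}_\tau)\ge y$ for all $j\ne i$. For fixed $i$ these are $B-1$ events, and each block and each randomization is used by at most $B-2$ of them. By (A1), the probability is at most $B\pi^{(B-1)/(B-2)}\le(B\pi)^{B/(B-1)}$.

The function $U_\tau$ is nonincreasing. So if $U_\tau(\bar q_\tau)\ge y$, then all $B$ events
$$
E_i=\bigcup_{j\ne i}\{U_\tau(q^{ij}_\tau)\ge y\}
$$
occur. Each has probability at most $B\pi$, and $E_i$ does not use block $i$. Applying (A1) with $d=B-1$ gives the bound $(B\pi)^{B/(B-1)}$. ∎

### Proof of Lemma 2

Fix $\tau$ and $\rho$. We treat $U_\tau$ first. If $U_\tau(0)\le\rho$, there is nothing to prove. Otherwise choose $x$ with $U_\tau(x)=\rho$.

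*Step 1: A large regret is traced to a hub.* By (1), the map $z\mapsto U_z(x)$ is continuous, convex and nondecreasing on $[0,1)$, and it vanishes at $z=0$. Choose a rational $\alpha\in(0,\tau)$ with $y_0:=U_\alpha(x)\in[0.48\rho,\,0.5\rho]$. Then $U_z(x)\ge y_0$ for $z\ge\alpha$. Since $\rho-y_0\ge y_0$, convexity gives
$$
U_z(x)\ge y_0\Big(1+\frac{z-\alpha}{\tau-\alpha}\Big)\qquad\text{for }z\ge\tau. \tag{4}
$$
Let $\mathcal H=\{\nu(\alpha,\beta):\beta>\tau\text{ rational}\}$. If $U_\tau(\tilde q(\tau))>\rho$, then $\tilde q(\tau)<x$. By (3), $\bar q_\nu<x$ for some $\nu\in\mathcal H$, and hence $U_\nu(\bar q_\nu)\ge U_\nu(x)$. Since $m\ge1$,
$$
\Pr\big(U_\tau(\tilde q(\tau))>\rho\big)\le\sum_{\nu\in\mathcal H}\Big(\frac{a(\nu)}{U_\nu(x)}\Big)^m\le\Big(\sum_{\nu\in\mathcal H}\frac{a(\nu)}{U_\nu(x)}\Big)^m. \tag{5}
$$

*Step 2: The dyadic points spread out geometrically.* The point $d(\alpha,\beta)$ is unique, because between two dyadic rationals with the same reduced denominator lies one with a smaller denominator. As $\beta$ increases from $\tau$, it takes finitely many values $d_0<d_1<\cdots$ with strictly decreasing denominators. Here $d_0=d(\alpha,\tau)$, and $d_1>\tau$ if $d_1$ exists.

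Suppose $d_i$ has denominator $2^l$. Then $d_i-2^{-l}$ has a smaller denominator, so it lies below $\alpha$. Also $d_{i+1}\ge d_i+2^{-l}$. Hence $d_{i+1}-\alpha\ge2(d_i-\alpha)$, which gives
$$
d_i-\alpha\ge2^{i-1}(\tau-\alpha)\qquad\text{for }i\ge1. \tag{6}
$$

*Step 3: Counting the hubs.* Fix $\lambda\in\Lambda$, and consider the hubs in $\mathcal H$ that arise with $\lambda(\alpha,\beta)=\lambda$. Let $d^-$ and $d^+$ denote the nearest points of $S_\lambda$ weakly below and weakly above $d$, when they exist. Each of these hubs is at least $\alpha$ and equals some $d_i^-$ or $d_i^+$. Moreover, $d_{i+1}^-$ either equals $d_i^-$ or exceeds $d_i$.

So, apart from $d_0^-$, $d_0^+$ and $d_1^-$, the hubs can be listed with at most two for each $i\ge1$, both of them at least $d_i$. By (4) and (6), their contribution to the last sum in (5) is at most
$$
\frac{\lambda}{y_0}\Big(3+2\sum_{i\ge1}\frac1{1+2^{i-1}}\Big)\le\frac{6\lambda}{y_0}.
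$$
Every interval $[\alpha,\beta]$ under consideration contains $\tau$. Therefore $\lambda(\alpha,\beta)\le2a(\tau)$, and the possible values of $\lambda$ add up to at most $4a(\tau)$. The last sum in (5) is thus at most $24a(\tau)/y_0\le50a(\tau)/\rho$.

For $O_\tau$, choose $x$ with $O_\tau(x)=\rho$. The map $z\mapsto O_z(x)$ is continuous, convex and nonincreasing, and it vanishes at $z=1$. Choose a rational $\beta\in(\tau,1)$ with $O_\beta(x)\in[0.48\rho,\,0.5\rho]$. By (3), $\tilde q(\tau)\le\sup_{\alpha<\tau}\bar q_{\nu(\alpha,\beta)}$. Steps 1–3 now apply after the reflection $z\mapsto1-z$. ∎

### Proof of Theorem 1

We first show that $R_n$ is finite and continuous. Fix $\tau_1<1$ and consider levels $\tau\le\tau_1$. Truncating orders at $u(\tau_1)$ does not increase regret. For $q\le u(\tau_1)$,
$$
r_\tau(q)=\max_{0\le x\le u(\tau_1)}\int_x^q(F_P(s)-\tau)\,ds .
$$
This is at most $u(\tau_1)$, and it is $u(\tau_1)$-Lipschitz in $\tau$. Both properties pass to $R_n$.

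For each $\tau$, choose a policy $q_\tau$ with worst-case regret at most $2R_n(\tau)$. This is possible even when $R_n(\tau)=0$. In that case, take policies with worst-case regrets at most $2^{-i}$. Under every $P\in\mathscr D$ their regrets tend to zero almost surely, so the limit inferior of their orders has zero regret.

Apply Lemma 1, and then Lemma 2 with $a=2BR_n$ and $m=B/(B-1)$. For $A\ge0$ we have $\int_0^\infty\min\{1,(A/\rho)^m\}\,d\rho=AB$. Adding the bounds for $U_\tau$ and $O_\tau$ gives
$$
\mathbb E_P\,r_\tau(\tilde q(\tau))\le200B^2R_n(\tau)\qquad\text{for all }P\in\mathscr D\text{ and all }\tau. \tag{7}
$$
The function $g(\tau)=\min\{\tilde q(\tau),u(\tau)\}$ is finite and nondecreasing, and it also satisfies (7).

Let $\hat F$ be the c.d.f. of $g(V)$, with $V$ uniform on $(0,1)$. Then $\hat q_\tau$ is the left limit of $g$ at $\tau$. Regret is jointly continuous in the level and the order. Fatou's lemma and the continuity of $R_n$ therefore extend (7) to $\hat q_\tau$.

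Finally, suppose $\Pr(D>x)\le b$ throughout $\mathscr D$. Then $g(\tau)\le u(\tau)\le x$ for $\tau\le1-b$, so $\hat F(x)\ge1-b$. If $n=0$, the policies in (2) use no observations. ∎

### Proof of Theorem 2

*(i)* Let the levels be $\tau_1<\dots<\tau_M$. Choose policies $q_i$ with worst-case regret at most $a_i=\frac98R_n(\tau_i)$. The *class* of $i$ is the smallest element of $\Lambda$ that is at least $a_i$. Number the members of each class $1,2,\dots$ in increasing order.

For $i\le j$, consider the indices of lowest class in $\{i,\dots,j\}$. Let $\nu(i,j)$ be the one whose number is divisible by the highest power of two. It is unique because these numbers are consecutive. Put
$$
\tilde q_i=\max_{l\le i}\ \min_{j\ge i}\ q_{\nu(l,j)} .
$$
This sequence is nondecreasing, so it is the sequence of orders of some forecast.

Let $\mathcal H_i=\{\nu(i,j):j\ge i\}$. Since $\tilde q_i\ge\min_{\nu\in\mathcal H_i}q_\nu$, and $\tau_\nu\ge\tau_i$ for $\nu\in\mathcal H_i$,
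$$
U_{\tau_i}(\tilde q_i)\le\sum_{\nu\in\mathcal H_i}U_{\tau_\nu}(q_\nu).
$$
Members of $\mathcal H_i$ in the same class have different powers of two, so there are at most $1+\log_2M$ of them. Their classes are at most $2a_i$. Hence the expectation of the sum is at most $4a_i(1+\log_2M)$. The bound for $O_{\tau_i}$ is symmetric, and the two bounds add up to the claim.

*(ii) Construction.* Let $M=2^J$ and $\ell=1/(2N)$. For binary words $v$ of length at most $J$, define intervals as follows. Let $I_\varnothing=[0,1]$, and let $I_{v0}$ and $I_{v1}$ be the second and fourth fifths of $I_v$. Put
$$
T_v=\tfrac14+\ell I_v,\qquad X_v=1-I_v,
$$
and let $\tau_v$ and $x_v$ be their midpoints. The $M$ service levels are $\tau_\theta$ for $\theta\in\{0,1\}^J$.

For each $\theta$, define a nondecreasing function $G_\theta$ on $(0,1)$. If $z\in T_\theta$, let $G_\theta(z)=x_\theta$. Otherwise, let $v$ be the longest prefix of $\theta$ with $z\in T_v$, taking $v=\varnothing$ if there is none. Let $G_\theta(z)=\min X_v$ if $z<\tau_\theta$, and $G_\theta(z)=\max X_v$ if $z>\tau_\theta$.

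Let $F_\theta$ be the c.d.f. of $G_\theta(Z)$, with $Z$ uniform on $(0,1)$. If $v$ and $v'$ are consecutive prefixes of $\theta$, then
$$
F_\theta=\min T_{v'}\ \text{ on }[\min X_v,\min X_{v'}),\qquad F_\theta=\max T_{v'}\ \text{ on }[\max X_{v'},\max X_v). \tag{8}
$$

Let $K$ be independent of $Z$, with $\Pr(K\le j)=25^{(j-J)/n}$ for $j=0,\dots,J$. Under $P_\theta$, demand equals $G_\theta(Z)$ plus a number in $(0,\gamma)$ that encodes the first $K$ bits of $\theta$. For small $\gamma$, an observation reveals both terms. The second term changes any regret by at most $2\gamma$, so we compute regrets under $F_\theta$. Let $\mathscr D=\{P_\theta\}$ and $\rho=\ell\,25^{-J}$.

*The benchmark.* Fix a level $\tau_\phi$. Let $v$ be the longest prefix of $\theta$ revealed by $n$ observations. If $v$ is not a prefix of $\phi$, it determines the optimal order $G_\theta(\tau_\phi)$, and the policy places that order. Otherwise the policy orders $x_\phi$, which is optimal when $\theta=\phi$.

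Suppose $\theta\ne\phi$, and let $s$ be their longest common prefix, of length $i$. The second case has probability $\Pr(K\le i)^n=25^{i-J}$. Both $x_\phi$ and the optimal order lie in $X_s$. By (8), $|F_\theta-\tau_\phi|\le\ell5^{-i}$ in the interior of $X_s$. So the regret in this case is at most $\ell25^{-i}$. It follows that $R_n(\tau_\phi)\le\rho+2\gamma$.

*Any forecast.* Draw $\theta$ uniformly, and evaluate the forecast at level $\tau_\theta$. With probability at least $1/2$, none of the $N$ variables $Z$ falls in $T_\varnothing$. Independently, the longest revealed prefix $v$ has length $j$ with probability at least $\frac{24}{25}25^{(j-J)N/n}$. Given these events and the data, with $j<J$, the next bit of $\theta$ is uniform.

Suppose $\hat q_{\tau_v}\le x_v$. If the next bit is $0$, then $\tau_\theta<\tau_v$, so $\hat q_{\tau_\theta}\le x_v$. The interval $[x_v,\min X_{v0})$ has length $5^{-j}/10$. On it, (8) gives $\tau_\theta-F_\theta\ge\ell5^{-j}/25$. The regret is therefore at least $\ell25^{-j}/250$. If instead $\hat q_{\tau_v}>x_v$, the same bound holds, by symmetry, when the next bit is $1$.

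Summing over $j$, and writing $i=J-j$, the average regret is at least
$$
c\rho\sum_{i=1}^{J}25^{-i(N-n)/n}-2\gamma .
$$
At least $\frac12\min\{J,\,n/(N-n)\}$ terms of the sum are at least $1/25$. Taking $\gamma$ small completes the proof. ∎

### Proof of Theorem 3

We suppress $\tau$ in Steps 1–4. Assumption 1 implies that $w_n$ is finite.

*Step 1: The lower bound.* Fix $P,Q\in\mathscr D$, let $H=H(P,Q)$, and write $P_s=(1-s)P+sQ$. For density values $f,g\ge0$, the map $\varphi\mapsto(f\cos^2\varphi+g\sin^2\varphi)^{1/2}$ is $|\sqrt f-\sqrt g|$-Lipschitz, by the Cauchy–Schwarz inequality. Hence
$$
H(P_{\sin^2\varphi},P_{\sin^2\varphi'})\le|\varphi-\varphi'|\,H .
$$
Let $m=\lfloor3\pi\sqrt n\,H\rfloor+1$. Put $s_i=\sin^2(i\pi/2m)$ for $0\le i\le m$, with $s_{-1}=0$ and $s_{m+1}=1$. Each of the $m$ pairs $(P_{s_{i-1}},P_{s_{i+2}})$, $0\le i<m$, then has $nH^2\le1/4$.

We claim that for $\sigma\in[s_i,s_{i+1}]$,
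$$
\min\{\sigma-s_{i-1},\ s_{i+2}-\sigma\}\ge\frac{\min\{\sigma,1-\sigma\}}{\pi m}. \tag{9}
$$
By symmetry it suffices to bound $\sigma-s_{i-1}$, and the case $i=0$ is trivial. For $i\ge1$,
$$
s_i-s_{i-1}=\sin\frac{(2i-1)\pi}{2m}\,\sin\frac{\pi}{2m}\ge\frac{\min\{i,m-i\}}{m^2},
$$
while $\min\{\sigma,1-\sigma\}\le\frac\pi{2m}\min\{i+1,m-i\}\le\frac\pi m\min\{i,m-i\}$. This proves (9).

At a point $x$ with $F_P(x)<\tau<F_Q(x)$, apply (9) to the value $\sigma$ for which $F_{P_\sigma}(x)=\tau$. Multiplying by $F_Q(x)-F_P(x)$ and integrating over $x$ gives
$$
\sum_{i=0}^{m-1}\Delta(P_{s_{i-1}},P_{s_{i+2}})\ge\frac{\Delta(P,Q)}{\pi m}.
$$
So one of the pairs has conflict at least $\Delta(P,Q)/(\pi m^2)$. By (A3), the two $n$-fold product measures of this pair overlap by at least $1/4$. Consequently $R_n\ge\Delta(P,Q)/(8\pi m^2)$. Since $m^2\le(1+9\pi^2)(1+nH^2)$, we obtain $R_n\ge c\,w_n$.

*Step 2: Separating hypotheses at one order quantity.* Fix $w>w_n$, so that
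$$
\Delta(P,Q)\le w\,(1+nH^2(P,Q))\qquad\text{for all }P,Q\in\mathscr D. \tag{10}
$$
Fix $x>0$. For $i,j\in\mathbb Z$ and integers $k,l\ge1$, define the cells
$$
\mathcal A_{ik}=\{P\in\mathscr D:\ 2^i\le\tau-F_P(x)<2^{i+1},\ \ U^P(x)\ge4^kw\},
$$
$$
\mathcal B_{jl}=\{Q\in\mathscr D:\ 2^j\le F_Q(x)-\tau<2^{j+1},\ \ O^Q(x)\ge4^lw\}.
$$
Discard the empty cells. We claim that for $\bar P$ and $\bar Q$ in the convex hulls of $\mathcal A_{ik}$ and $\mathcal B_{jl}$,
$$
1+nH^2(\bar P,\bar Q)\ge\tfrac18\max\{2^{j-i}4^k,\ 2^{i-j}4^l\}=\tfrac18\,2^{\,k+l+|j-i+k-l|}. \tag{11}
$$

The difficulty is that $\bar P$ may have small regret at $x$ even though all its components have large regret. We restore the regret by mixing one component into both distributions.

Among the finitely many components of $\bar P$, let $P^\circ$ have the smallest optimal order, and call that order $y$. Put $g=\tau-F_{P^\circ}$. On $[x,y)$ we have
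$$
F_{\bar P}<\tau,\qquad F_{\bar Q}-\tau\ge2^j,\qquad 0<g<2^{i+1},
$$
and $\int_x^yg\ge4^kw$. Choose $\eta\in(0,1)$ with $(1-\eta)/\eta=2^{j-i-2}$. Define two members of $\mathscr D$ by
$$
P'=(1-\eta)P^\circ+\eta\bar P,\qquad Q'=(1-\eta)P^\circ+\eta\bar Q .
$$
On $[x,y)$ we have $\tau-F_{P'}\ge(1-\eta)g$, and also
$$
F_{Q'}-\tau\ge\eta2^j-(1-\eta)g=(1-\eta)(2^{i+2}-g)\ge(1-\eta)g .
$$
Thus $\Delta(P',Q')\ge(1-\eta)4^kw$. Joint convexity gives $H^2(P',Q')\le\eta H^2(\bar P,\bar Q)$. By (10),
$$
(1-\eta)4^k\le1+\eta\,nH^2(\bar P,\bar Q).
$$
Dividing by $\eta$ and rearranging yields $1+nH^2(\bar P,\bar Q)\ge2^{j-i-2}(4^k-1)\ge2^{j-i}4^k/8$.

The other bound in (11) is the mirror image. It uses the component of $\bar Q$ with the largest optimal order, and the interval between that order and $x$.

*Step 3: A verdict at $x$.* Use (A2) to test the convex hull of each $\mathcal A_{ik}$ against that of each $\mathcal B_{jl}$. By (11), the error probabilities are at most $C\,16^{-(k+l+|j-i+k-l|)}$. Declare "more" if some cell $\mathcal A_{ik}$ wins all its tests, and "less" otherwise.

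If $P\in\mathcal A_{ik}$, a union bound over $(j,l)$ shows that "less" has probability at most $C16^{-k}$. If $P\in\mathcal B_{jl}$, a union bound over $(i,k)$ shows that "more" has probability at most $C16^{-l}$. Choosing the largest admissible $k$ or $l$, we obtain for every $P\in\mathscr D$
$$
\Pr(\text{less})\le\psi(U^P(x)),\qquad\Pr(\text{more})\le\psi(O^P(x)). \tag{12}
$$
Here $\psi(y)=\min\{1,Cw^2/y^2\}$ for $y>0$, and $\psi(y)=1$ for $y\le0$. We take $C\ge16$, so that (12) is trivial when the argument of $\psi$ is below $4w$.

*Step 4: From verdicts to an order.* Obtain a verdict at each positive multiple $x$ of $w$ up to $u(\tau)+w$. Let $\Gamma$ be the union of the intervals $[x-w,x)$ whose verdict at $x$ is "more". Order $q=|\Gamma|$, the length of $\Gamma$.

Since $F_P-\tau$ is nondecreasing, $\int_0^q(F_P-\tau)\le\int_\Gamma(F_P-\tau)$. With $q^*=q^*_\tau(P)$, this gives
$$
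r(q)\le\int_{[0,q^*)\setminus\Gamma}(\tau-F_P)+\int_{\Gamma\setminus[0,q^*)}(F_P-\tau).
$$
The function $U$ is $1$-Lipschitz and $O$ is nondecreasing. By (12), $\Pr(s\notin\Gamma)\le\psi(U(s)-w)$ for $s<q^*$, and $\Pr(s\in\Gamma)\le\psi(O(s))$ for $s\ge q^*$. The two integrands are $-U'$ and $O'$, so a change of variables gives
$$
\mathbb E_P\,r(q)\le\int_0^\infty\psi(y-w)\,dy+\int_0^\infty\psi(y)\,dy\le Cw .
$$
Letting $w$ decrease to $w_n$ proves $R_n\le Cw_n$.

*Step 5: One forecast.* Let $n'=\lfloor n/3\rfloor$. Since $H^2\le1$ and $n\le3n'+2$, we have $1+nH^2\le3(1+n'H^2)$. Hence $w_{n'}\le3w_n$. Apply Theorem 1 with benchmark sample size $n'$ and $k=n'$, or use its last sentence if $n'=0$. The resulting forecast needs at most $n$ observations and satisfies
$$
W(\hat F,\tau)\le CR_{n'}(\tau)\le Cw_n(\tau)\qquad\text{for all }\tau. \qquad∎
$$

### Proof of Corollary 1

Let $\mu=\min\{\sqrt\delta,\ (\delta/n)^{1/3},\ n^{-1/2}\}$. By Theorem 3, it suffices to show that $w_n(\tau)$ is of order $\sqrt\delta\,\mu$.

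*Upper bound.* For $P\in\mathscr D$, the function $G_P(x)=F_P(x)-x$ is nonnegative on $[0,1]$ and has integral at most $\delta$. It vanishes at $1$ and decreases at rate at most one, so $G_P\le\sqrt{2\delta}$.

The integrand of $\Delta_\tau(P,Q)$ therefore vanishes outside $(\tau-\sqrt{2\delta},\tau)$. Where it is positive, it is at most $F_Q(x)-F_P(x)$. We need to bound this difference by $C\mu(1+nH^2)$.

The difference is at most $\sqrt{2\delta}$. By (A3), it is also at most $\sqrt2H\le n^{-1/2}(1+nH^2)$. This leaves the term $(\delta/n)^{1/3}$, which matters only when $n\ge\delta^{-1/2}$.

In that case put $L=\delta^{2/3}n^{1/3}\ge\sqrt\delta$. Some $y\in[x,\min\{x+L,1\}]$ has $G_Q(y)\le\delta/L$. Then $F_Q(y)-F_P(y)\le\delta/L$ and $Q((x,y])\le2L$. By (A3), $P((x,y])-Q((x,y])\le2H^2+4H\sqrt L$. Therefore
$$
\frac{F_Q(x)-F_P(x)}{1+nH^2}\le\frac\delta L+\frac2n+2\sqrt{\frac Ln}\le5\Big(\frac\delta n\Big)^{1/3}.
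$$

*Lower bound.* Put
$$
v=\frac{\sqrt\delta}8,\qquad \epsilon=\frac\mu{16},\qquad z=\tau-\epsilon,\qquad L=\frac18\min\big\{1,\ \max\{\sqrt\delta,\ \delta^{2/3}n^{1/3}\}\big\}.
$$
Let $F_P$ have slope $2$ on $[z-2v,z-v]$, equal $z$ on $[z-v,z]$, and equal $x$ elsewhere in $[0,1]$. Let $F_Q-F_P$ equal $2\epsilon$ on $[z-v,z]$ and fall linearly to zero over a distance $L$ on each side.

Since $2\epsilon\le L$, $F_Q$ is a c.d.f. Since $v\le L$ and $8L\mu\le\delta$, we have $\int G_Q\le v^2+4\epsilon L\le\delta$. So both distributions belong to $\mathscr D$. Finally, $n\mu^2\le8L$ gives $nH^2\le4n\epsilon^2/L\le1/8$, while $\Delta_\tau(P,Q)\ge v\epsilon=\sqrt\delta\,\mu/128$. ∎

### Proof of Theorem 4

*(i)* Let $P_*$ be uniform on $\{0,\dots,M\}$, with c.d.f. $F_*$. Put
$$
\delta=\frac1{4\sqrt{(M+1)(N+M+1)}},\qquad \epsilon=\frac{4\delta}M,\qquad \tau_j=\frac{j+1}{M+1}+\epsilon\quad(0\le j<M).
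$$
The tail bound is $F\ge F_*$, and the mean bound is $\mathbb ED\ge M/2-\delta$. Together they say that $F-F_*$ is nonnegative and has integral at most $\delta$.

Every $P\in\mathscr D$ is integer-valued, so $0\le F_P-F_*\le\delta$. Ordering $j$ at level $\tau_j$ then has $O_{\tau_j}(j)=0$ and $U_{\tau_j}(j)\le\epsilon$. Hence $R_0(\tau_j)\le\epsilon$.

If a conforming forecast has $\hat q_{\tau_j}\le j+\frac12$, then $\hat F-F_*\ge\epsilon$ on $[j+\frac12,j+1)$. This can hold for at most $2\delta/\epsilon=M/2$ indices. So for some $j$, the event $\{\hat q_{\tau_j}>j+\frac12\}$ has probability at least $1/2$ under $P_*$.

Obtain $P_j\in\mathscr D$ from $P_*$ by moving mass $\delta$ from $j+1$ to $j$. The $\chi^2$ divergence of $P_j$ from $P_*$ is $2\delta^2(M+1)$. By Pinsker's inequality, the laws of $N$ observations differ in total variation by at most $\delta\sqrt{N(M+1)}\le1/4$. The event therefore has probability at least $1/4$ under $P_j$. When it occurs, the regret is at least $(\delta-\epsilon)/2\ge\delta/4$. Thus $W(\hat F,\tau_j)\ge\delta/16=M\epsilon/64$.

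*(ii)* Consider the following zero-sum game. The forecaster picks a map from samples to the convex hull of $\mathscr D$. Nature picks $P\in\mathscr D$ and an index $i\le M$. The forecaster pays
$$
\mathbb E_P\,r_{\tau_i}(\hat q_{\tau_i})-MR_n(\tau_i).
$$
Only the induced orders matter, so the forecaster has finitely many distinct pure strategies. By the minimax theorem, it suffices to answer each finitely supported mixed strategy of nature with a nonpositive payment.

Let $\pi_i$ be the conditional law of $P$ given $i$. If $i$ has probability zero, let $\pi_i$ be any point mass. Put $\pi=M^{-1}\sum_i\pi_i$. Use the posterior predictive distribution under $\pi$, and any member of $\mathscr D$ on samples of probability zero. Its order at $\tau_i$ is a Bayes policy for $\pi$, so its $\pi$-average regret is at most $R_n(\tau_i)$. Regret is nonnegative and $\pi_i\le M\pi$. Its $\pi_i$-average regret is therefore at most $MR_n(\tau_i)$, as required.

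*(iii)* Write $\beta=1-\tau$. The order $q=1/(2\sqrt\beta)$ has $O_\tau(q)\le\beta q$ and $U_\tau(q)\le\mathbb E[D-q]^+\le1/(4q)$. Hence $R_0(\tau)\le\sqrt\beta/2$.

On the all-zero sample, a conforming forecast has a finite second moment. So on that sample, $\sqrt\beta\,\hat q_{1-\beta}\to0$ almost surely as $\beta\to0$.

Fix $\eta\in(0,1/2)$. For small $\beta$, let $P\in\mathscr D$ put mass $\beta/(4\eta^2)$ at $2\eta/\sqrt\beta$ and the remaining mass at zero. With probability tending to one, the sample is all zeros and the order is at most $\eta/\sqrt\beta$. The regret is then at least $\sqrt\beta\,\big(1/(4\eta)-\eta\big)$. Since $\eta$ can be taken arbitrarily small, $W(\hat F,\tau)/R_0(\tau)\to\infty$. ∎

## References

Barlow RE, Bartholomew DJ, Bremner JM, Brunk HD (1972) *Statistical Inference under Order Restrictions* (Wiley, New York).

Besbes O, Mouchtaki O (2023) How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Sci.* 69(10):5848–5865.

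Bickel PJ, Ritov Y (2003) Nonparametric estimators which can be "plugged-in." *Ann. Statist.* 31(4):1033–1053.

Birgé L (1984) Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* 3(2):259–282.

Chen F, Foster DJ, Han Y, Qian J, Rakhlin A, Xu Y (2024) Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.

Chen Z, Ma W (2024) Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

Chernozhukov V, Fernández-Val I, Galichon A (2010) Quantile and probability curves without crossing. *Econometrica* 78(3):1093–1125.

Das B, Dhara A, Natarajan K (2021) On the heavy-tail behavior of the distributionally robust newsvendor. *Oper. Res.* 69(4):1077–1099.

Ding T, Gibbs I, Tibshirani RJ (2025) Calibrated multi-level quantile forecasting. arXiv:2512.23671.

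Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. *Ann. Statist.* 19(2):633–667.

Elmachtoub AN, Lam H, Zhang H, Zhao Y (2023) Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

Fakoor R, Kim T, Mueller J, Smola AJ, Tibshirani RJ (2023) Flexible model aggregation for quantile regression. *J. Machine Learn. Res.* 24. arXiv:2103.00083.

Finner H (1992) A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20(4):1893–1901.

Goldenshluger A, Juditsky A, Nemirovski A (2015) Hypothesis testing by convex optimization. *Electronic J. Statist.* 9(2):1645–1712.

Juditsky A, Nemirovski A (2020) Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inform. Inference* 9(2). arXiv:1804.00355.

Lam H, Wang T (2026) Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312.

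Le Cam L (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1(1):38–53.

Le Cam L (1986) *Asymptotic Methods in Statistical Decision Theory* (Springer, New York).

Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32(4):821–839.

Liyanage LH, Shanthikumar JG (2005) A practical inventory control policy using operational statistics. *Oper. Res. Lett.* 33(4):341–348.

Perakis G, Roels G (2008) Regret in the newsvendor model with partial information. *Oper. Res.* 56(1):188–203.

Polyanskiy Y, Wu Y (2019) Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Saghafian S, Tomlin B (2016) The newsvendor under demand ambiguity: Combining data with moment and tail information. *Oper. Res.* 64(1):167–185.

Scarf H (1958) A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production* (Stanford University Press), 201–209.

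Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).

Wu Y, Liu Y (2009) Stepwise multiple quantile regression estimation using non-crossing constraints. *Statist. Its Interface* 2(3):299–310.
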